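# Two Error Floors for In-Context Learners: Cubic Test Functions and One Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Six Requirements for Inference-Time Self-Iterating Models* rests on two lower bounds: a floor for fixed-feature heads (its Theorem 1), and a floor, with a sample-size bound, for all learners on an imperfectly decodable base (its Theorem 2). We prove both from first principles, with the same constants.

The earlier proofs of the sharp fixed-feature floor that we know diagonalize a covariance operator in spherical harmonics. Ours applies Bessel's inequality to the homogeneous cubics orthogonal to the features. It needs no operator, eigenvalue or harmonic decomposition.

For the decodability theorem, one Pythagorean identity gives the floor and its strict monotonicity. Two uses of Jensen's inequality replace the chain rule, data processing, the Gaussian capacity formula and Fano's inequality. We also obtain exact formulas for the constants that were previously simulated.

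## 1 Introduction

A test-time training layer fits a small model to its context and uses that model to answer a query. *Six Requirements* (Anonymous, n.d.; "the source" below) identifies two obstacles to such a fit. A head built on fixed features misses most of a cubic ridge function with an unknown direction. And no learner can predict the part of a label that the base does not encode. This note asks how little mathematics these two statements need.

The source does not designate a single main theorem. Its Theorem 1 motivates self-iteration, and its Theorem 2 is the first requirement announced in its abstract. We prove both and keep their numbers.

**Fixed features (Section 3).** This is the principal simplification. The spectral proof determines the best features and then adds up what they miss. We take the features as given and test the residual against ordinary homogeneous cubics. Every normalized cubic orthogonal to the features certifies exactly the same average error, so it suffices to count them.

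**Decodability (Section 4).** The source's proof is already short, because it quotes four results of information theory. We avoid all four. We also prove two claims that the source leaves unproved: the monotonicity of the floor and the existence of the packing.

**By-products (Section 5).** The same arguments show that the first floor is attained, extend it to every degree, and evaluate the second in closed form. All proofs are in Appendix A, and none uses a result of the source.

## 2 Setting

**Ridge targets.** Let $d\ge2$, let $x\sim\mathcal N(0,I_d)$, and let $u$ be independent of $x$ and uniform on the unit sphere. The target is
$$f_u(x)=\mathrm{He}_3(u^\top x)/\sqrt6,\qquad \mathrm{He}_3(t)=t^3-3t .$$
Inner products and norms of functions are those of Gaussian $L^2$. A *cubic form* is a homogeneous polynomial of degree three. The cubic forms make up a space $\mathcal P$ of dimension $N=\binom{d+2}{3}$.

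**Sign-lost labels.** An example consists of two keys with difference $z$ and a label
$$y=|m+e|,\qquad m=u^\top z\sim\mathcal N(0,2(1-\nu)),\qquad e\sim\mathcal N(0,\sigma^2),\quad\sigma^2=2\nu. \tag{1}$$
Here $u$ may have any prior under which (1) holds. The context $D$ contains $n$ examples. As in the source's proof, the keys are independent of $u$, and the residuals $e$ of the examples and the query are independent of each other, of $u$ and of the keys. A learner's random seed, if any, is counted as part of $D$.

**Error and information.** NMSE means $\mathbb E(y-\hat y)^2/\mathrm{Var}(y)$ on the query, and logarithms are natural. Let $p(y\mid m)$ and $p(y)$ be the conditional and marginal densities of the label. Put
$$F_\sigma(m)=\mathbb E[y\mid m],\qquad \mathrm{floor}(\nu)=\frac{\mathbb E\,\mathrm{Var}(y\mid m)}{\mathrm{Var}(y)},\qquad C(\nu)=I(m;y)=\mathbb E\log\frac{p(y\mid m)}{p(y)} .$$

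## 3 Why fixed features fail

**Theorem 1 (Fixed-feature floor).** Let $\varphi:\mathbb R^d\to\mathbb R^M$ not depend on $u$, and let the coefficients $a(u)$ be arbitrary. Then
$$\mathbb E_u\mathbb E_x\big(f_u(x)-a(u)^\top\varphi(x)\big)^2\ \ge\ \frac{6\,(N-M)}{d(d+2)(d+4)}. \tag{2}$$
For $M\ge d$ the right side equals the source's bound $\frac{d-1}{d+2}\big(1-\frac{(M-d)_+}{N_3}\big)$, where $N_3=N-d$.

The proof (Appendix A.1) combines two identities, valid for every cubic form $p$:
$$\langle f_u,p\rangle=\sqrt6\,p(u),\qquad\qquad \|p\|^2=d(d+2)(d+4)\;\mathbb E_u\,p(u)^2. \tag{3}$$
A normalized cubic form orthogonal to the features therefore accounts for an average error of $6/(d(d+2)(d+4))$. The features impose at most $M$ linear conditions, which leaves at least $N-M$ orthonormal forms of this kind.

The choice of test space is what removes the spectral analysis. On the span of the targets, the ratio $\mathbb E_u\langle f_u,h\rangle^2/\|h\|^2$ varies with $h$, so one has to find eigenvalues and multiplicities. On $\mathcal P$ the ratio is constant. The targets do not lie in $\mathcal P$, but Bessel's inequality does not require them to.

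## 4 Representation: one identity and one change of measure

**Theorem 2 (Decodability floor).** Assume (1) with $0<\nu<1$.

(a) The NMSE of any learner is at least $\mathrm{floor}(\nu)$, and $\mathrm{Var}(y\mid m)=m^2+\sigma^2-F_\sigma(m)^2>0$. The function $\mathrm{floor}$ is strictly increasing on $[0,1]$, with values $0$ and $1$ at the endpoints.

(b) We have $I(u;D)\le nC(\nu)$ and $0<C(\nu)\le\frac12\log(1/\nu)$. If $u$ is uniform on a finite set $U$ and a decoder identifies it from $D$ with error probability at most $P_e$, then
$$nC(\nu)\ \ge\ (1-P_e)\log|U|-\log2 .$$
For every $\delta>0$ the unit sphere has a $\delta$-packing $U$ with $|U|\ge\delta^{-(d-1)}$. Recovery on such a packing thus needs
$$n\ \ge\ \frac{(1-P_e)(d-1)\log(1/\delta)-\log 2}{C(\nu)} .$$

The lower bound in (a) is the optimality of the conditional mean, as in the source. Monotonicity is a special case of the same fact, because the oracle of a worse base is one of the predictors available on a better base.

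For (b), we compare the context with one whose labels are redrawn independently of the task. The expected log-likelihood ratio is exactly $nC(\nu)$. The information bound and the recovery bound then come from two test functions in one inequality (Appendix A.2).

## 5 By-products: sharpness, other degrees and exact constants

**Proposition 3 (Equality).** For every $d\le M\le N$, some features and coefficients attain (2).

The spectral proof also yields sharpness. Here it follows from a second dimension count.

**Proposition 4 (All degrees, with a known component).** Let $\ell\ge1$ and $0\le\lambda<1$, and let $x_0$ be a further independent standard Gaussian. For the targets $\mathrm{He}_\ell(\sqrt\lambda\,x_0+\sqrt{1-\lambda}\,u^\top x)/\sqrt{\ell!}$, any $M$ fixed features of $(x_0,x)$ leave an average squared error of at least
$$\frac{\ell!\,(1-\lambda)^\ell}{d(d+2)\cdots(d+2\ell-2)}\left[\binom{d+\ell-1}{\ell}-M\right].$$

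**Proposition 5 (Closed form).** With $\theta=\arccos(1-\nu)$,
$$\mathrm{floor}(\nu)=\frac{\pi\nu-2(\sin\theta-\theta\cos\theta)}{\pi-2}.$$

Table 1: The source's numerical values beside those given by the exact formulas.

| Quantity | Setting | Source | This note |
|---|---|---|---|
| Bound (2) | $M=d=8/16/32/64$ | .700/.833/.912/.955 | .700/.833/.912/.955 |
| Bound (2) | $d=128$, $M=4096$ | .966 | .966 |
| $\mathrm{floor}(\nu)$ | $\nu=.06/.2/.3/.5$ | .14/.40/.55/.77 | .141/.401/.550/.776 |
| $\frac12\log(1/\nu)$ | $\nu=.5$ | .347 | .347 |
| $C(\nu)$ (Appendix B) | $\nu=.5$ | .107 | between .1077 and .1081 |

The values .77 and .107 in the source's Theorem 2 are Monte Carlo estimates. Correctly rounded, they are .78 and .108.

## 6 Related work

**Spectral lower bounds.** The best average error of an $M$-dimensional space is an eigenvalue tail (Ismagilov, 1968; Wu & Long, 2022). The source evaluates this tail in four steps. It computes the kernel $(u^\top v)^3$, transfers the spectrum to the sphere, diagonalizes by the Funk–Hecke formula, and inserts the Gegenbauer coefficients and the dimensions of the harmonic spaces.

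The closest other work is Wang (2026), who uses Funk–Hecke and a beta integral to obtain the whole spectrum for the targets of Proposition 4. That proposition recovers the explicit bound (4.4) of Wang's paper, with the dimension of all forms of degree $\ell$ in place of the dimension of the harmonic ones. It does not recover the whole spectrum.

**Elementary dimension bounds.** Projection and Bessel-type arguments appear in Barron (1993), and Hsu (2025) gives a short account. They bound the energy that the features capture from nearly orthogonal targets. Applied to many random directions, Hsu's Theorem 1 gives $1-M\sqrt{15/(d(d+2)(d+4))}$. This becomes void at $M$ of order $d^{3/2}$, whereas (2) is exact up to $M=N\approx d^3/6$.

**Polynomial identities.** Both identities in (3) are classical. The first is Gaussian integration by parts (Stein, 1981), followed by the reproducing property of powers of linear forms (see Reznick, 1992). The second is the usual way to integrate a polynomial over a sphere (Folland, 2001). Damian et al. (2022) use related Gaussian and spherical moment estimates for symmetric tensors. Our contribution is to use $\mathcal P$, with its Gaussian norm, as the test space for the residual. We have not seen this proof elsewhere.

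**Estimation and information.** The tools for Theorem 2 are standard, and we claim only their arrangement. The monotonicity argument is data processing for mean squared error. Inequality (5) is the easy half of the variational formula of Donsker & Varadhan (1975). Deriving Fano-type bounds by a change of measure is well known (see Gerchinovitz et al., 2020). The absolute moment behind Proposition 5 is in Nabeya (1951), and Wellner & Smythe (2002) derive it in polar coordinates. The product density in Appendix B is in Nadarajah & Pogány (2016).

## 7 Scope and conclusion

We treat the source's two floors and make no claim about its requirements R2–R6 or its experiments. The gain differs between the statements. For Theorem 1, integration by parts, Bessel's inequality and a chi-square moment replace the entire spectral argument. For Theorem 2(b), our proof is no shorter on the page than the source's, but it needs only Jensen's inequality and a volume comparison. The lower bound of Theorem 2(a) already had a one-line proof. We do not shorten that line, but we show that it also proves monotonicity.

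## References

Anonymous. Six requirements for inference-time self-iterating models: Representation, uncertainty, and local credit. Manuscript under review, n.d.

Andrew R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3), 1993.

Alex Damian, Jason D. Lee, and Mahdi Soltanolkotabi. Neural networks can learn representations with gradient descent. arXiv:2206.15144, 2022.

Monroe D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

Gerald B. Folland. How to integrate a polynomial over a sphere. *American Mathematical Monthly*, 108(5), 2001.

Sébastien Gerchinovitz, Pierre Ménard, and Gilles Stoltz. Fano's inequality for random variables. *Statistical Science*, 35(2), 2020.

Daniel Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

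R. S. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. *Functional Analysis and Its Applications*, 2, 1968.

S. Nabeya. Absolute moments in 2-dimensional normal distribution. *Annals of the Institute of Statistical Mathematics*, 3, 1951.

Saralees Nadarajah and Tibor K. Pogány. On the distribution of the product of correlated normal random variables. *Comptes Rendus Mathématique*, 354(2):201–204, 2016.

Bruce Reznick. Sums of even powers of real linear forms. *Memoirs of the American Mathematical Society*, 96(463), 1992.

Charles M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6), 1981.

Rui Wang. Learning a hidden index beyond input-aware feature spans. arXiv:2612.25634, 2026.

J. A. Wellner and R. T. Smythe. Computing the covariance of two Brownian area integrals. *Statistica Neerlandica*, 56, 2002.

Lei Wu and Jihao Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *Journal of Machine Learning Research*, 23, 2022.

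## A Proofs

### A.1 Theorem 1

*The identities (3).* For a unit vector $u$, the Gaussian density $\gamma$ satisfies $-\partial_u^3\gamma=\mathrm{He}_3(u^\top x)\,\gamma$. A cubic form $p$ satisfies $\partial_u^3p\equiv6p(u)$, because the coefficient of $t^3$ in $p(x+tu)$ is $p(u)$. Three integrations by parts give $\langle f_u,p\rangle=\sqrt6\,p(u)$.

The direction of $x$ is uniform and independent of its length, so homogeneity gives $\|p\|^2=\mathbb E|x|^6\cdot\mathbb E_up(u)^2$. Here $\mathbb E|x|^6=d(d+2)(d+4)$ is the third moment of $\chi^2_d$.

*The bound.* We may assume $M<N$. Let $V$ be the space of square-integrable linear combinations of the features; any other combination has infinite error. Since $\dim V\le M$, there are orthonormal cubic forms $p_1,\dots,p_{N-M}$ orthogonal to $V$. For every $u$ and every $h\in V$, Bessel's inequality gives
$$\|f_u-h\|^2\ \ge\ \sum_{j=1}^{N-M}\langle f_u-h,p_j\rangle^2\ =\ 6\sum_{j=1}^{N-M}p_j(u)^2 .$$
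Each $p_j(u)^2$ has mean $1/(d(d+2)(d+4))$, which proves (2). Random features independent of $(u,x)$ are covered by conditioning on them.

For $M\ge d$, the source's form of the constant follows from $1-(M-d)/N_3=(N-M)/N_3$ and $N_3=d(d-1)(d+4)/6$. ∎

### A.2 Theorem 2

**(a)** Suppose $e$ is independent of $(m,\hat y)$, as it is for a learner's prediction on a fresh query. Then $y-F_\sigma(m)$ has mean zero given $(m,\hat y)$, so
$$\mathbb E(y-\hat y)^2=\mathrm{Var}(y)\,\mathrm{floor}(\nu)+\mathbb E\big(F_\sigma(m)-\hat y\big)^2. \tag{4}$$
Both sides are infinite if $\hat y\notin L^2$. This proves the lower bound. The variance formula follows from $\mathbb E[y^2\mid m]=m^2+\sigma^2$, and the variance is positive because $y$ has a density given $m$.

For $0\le\nu<\nu'\le1$, write $m=m'+\xi$, where $m',\xi,e$ are independent centered Gaussians with variances $2(1-\nu')$, $2(\nu'-\nu)$ and $2\nu$. The same label $y=|m'+(\xi+e)|$ follows (1) at level $\nu'$. With $\hat y=\mathbb E[y\mid m']$, the left side of (4) is $\mathrm{Var}(y)\,\mathrm{floor}(\nu')$. The last term is positive: given $m'$, $\hat y$ is constant while $F_\sigma(m)\ge|m'+\xi|$ is unbounded. Hence $\mathrm{floor}(\nu')>\mathrm{floor}(\nu)$. The endpoint values hold because $y=|m|$ at $\nu=0$ and $m=0$ at $\nu=1$.

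**(b)** *Change of measure.* Let $P$ be the law of $(u,D)$. Let $Q$ be the law obtained by replacing the labels with independent draws from $p(y)$. Under $Q$, $u$ keeps its prior and is independent of $D$. The likelihood ratio $L=dP/dQ=\prod_i p(y_i\mid m_i)/p(y_i)$ is positive, and $\mathbb E_P\log L=nC(\nu)$. For any positive $T(u,D)$, Jensen's inequality gives $\mathbb E_P\log(T/L)\le\log\mathbb E_P(T/L)$, that is,
$$\mathbb E_P\log T\ \le\ nC(\nu)+\log\mathbb E_QT. \tag{5}$$
We make two choices of $T$.

- Let $T$ be the density of the posterior of $u$ with respect to its prior. Then $\mathbb E_QT=1$, and the left side of (5) is $I(u;D)$ by definition.
- Let $T=|U|$ when the decoder is correct, and $T=1$ otherwise. Under $Q$ the decoder is correct with probability at most $1/|U|$, so $\mathbb E_QT\le2$. The left side of (5) is at least $(1-P_e)\log|U|$.

*One example.* Put $S=m+e$, and let $\phi_s$ be the $\mathcal N(0,s^2)$ density. Then $p(y\mid m)=\phi_\sigma(S-m)+\phi_\sigma(S+m)$ and $p(y)=2\phi_{\sqrt2}(S)$, so
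$$\frac{p(y\mid m)}{p(y)}=\frac1{\sqrt\nu}\,\exp\Big(\frac{S^2}4-\frac{(S-m)^2}{4\nu}\Big)\,\frac{1+W}2,\qquad W=\frac{\phi_\sigma(S+m)}{\phi_\sigma(S-m)} .$$
The exponent has mean $\frac12-\frac12=0$, and $\mathbb E[W\mid m]=\int\phi_\sigma(s+m)\,ds=1$. By Jensen's inequality,
$$C(\nu)=\tfrac12\log\tfrac1\nu+\mathbb E\log\tfrac{1+W}2\ \le\ \tfrac12\log\tfrac1\nu. \tag{6}$$
Also $C(\nu)>0$, since $\mathbb E[y^2\mid m]=m^2+\sigma^2$ shows that $y$ and $m$ are dependent.

*Packing.* Let $U$ be a maximal $\delta$-separated subset of the sphere. The balls of radius $\delta$ around its points cover the sphere. Their projections onto the first $d-1$ coordinates therefore cover the unit ball of $\mathbb R^{d-1}$. Comparing volumes gives $|U|\,\delta^{d-1}\ge1$. ∎

### A.3 Proposition 3

Let $\mathcal H$ be the span of the targets. The expression $\sqrt6f_u(x)=(u^\top x)^3-3|u|^2u^\top x$ is a cubic form in $u$, so $\dim\mathcal H\le N$. By (3), no nonzero member of $\mathcal P$ is orthogonal to $\mathcal H$, so $\dim\mathcal H=N$.

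Both $\mathcal H$ and $\mathcal P$ lie in the span of the cubic and linear forms in $x$, which has dimension $N+d$. Hence $\dim(\mathcal H\cap\mathcal P)\ge N-d\ge N-M$.

Choose orthonormal $p_1,\dots,p_{N-M}$ in this intersection. As features, take a basis of their orthogonal complement in $\mathcal H$, which has dimension $M$. The residual of $f_u$ after projection onto the features is $\sum_j\langle f_u,p_j\rangle p_j$. Bessel's inequality in A.1 is then an equality. ∎

### A.4 Proposition 4

Use the forms $p$ of degree $\ell$ in $x$ alone, a space of dimension $\binom{d+\ell-1}{\ell}$. Integrating by parts $\ell$ times along the unit vector $(\sqrt\lambda,\sqrt{1-\lambda}\,u)$ shows that the target has inner product $\sqrt{\ell!}\,(1-\lambda)^{\ell/2}p(u)$ with $p$. Homogeneity gives $\|p\|^2=\mathbb E|x|^{2\ell}\,\mathbb E_up(u)^2$, where $\mathbb E|x|^{2\ell}=d(d+2)\cdots(d+2\ell-2)$. At least $\binom{d+\ell-1}{\ell}-M$ orthonormal forms are orthogonal to $V$, defined as in A.1. Apply Bessel's inequality to them and average over $u$. ∎

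### A.5 Proposition 5

Let $S=m+e$ and $S'=m+e'$, where $e'$ is an independent copy of $e$. Then $\mathbb E\,\mathrm{Var}(y\mid m)=2-\mathbb E|SS'|$. The pair has variances $2$ and correlation $\cos\theta$. In the polar coordinates $(R,\psi)$ of a standard planar Gaussian, it can be represented as
$$(S,S')=\sqrt2R\,\big(\cos(\psi-\theta/2),\ \cos(\psi+\theta/2)\big).$$
Thus $SS'=R^2(\cos\theta+\cos2\psi)$. Since $\mathbb ER^2=2$ and $\psi$ is uniform and independent of $R$,
$$\mathbb E|SS'|=\frac2\pi\int_0^\pi|\cos\theta-\cos t|\,dt=2\cos\theta+\frac4\pi(\sin\theta-\theta\cos\theta).$$
Subtract this from $2$ and divide by $\mathrm{Var}(y)=2-4/\pi$. ∎

## B The value of $C(1/2)$

This appendix is needed only for the last row of Table 1. Let $r=\sqrt{1-\nu}$. Let $X$ and $Z$ be the standardized versions of $m$ and $S$, which have correlation $r$. In (6) we have $W=\exp(-2r\tau)$ with $\tau=XZ/\nu$.

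In each quadrant, substitute $(|X|,|Z|)=\sqrt{\nu|\tau|}\,(\exp(s/2),\exp(-s/2))$, which has Jacobian $\nu/2$. This shows that $\tau$ has density
$$\frac{\sqrt\nu}{\pi}\exp(rt)\,K_0(|t|),\qquad K_0(t)=\int_0^\infty\exp(-t\cosh s)\,ds .$$
Combining $t$ with $-t$ and writing $q=\exp(-rt)$ gives
$$\mathbb E\log(1+W)=\frac{\sqrt\nu}\pi\int_0^\infty K_0(t)\big[(q^{-1}+q)\log(1+q^2)+2rtq\big]\,dt .$$
The expansion $(q^{-1}+q)\log(1+q^2)=q+\sum_{j\ge1}(-1)^{j+1}q^{2j+1}/(j(j+1))$ converges uniformly, and $K_0$ is integrable. Termwise integration yields
$$C(\nu)=\frac12\log\frac1{4\nu}+\frac{\sqrt\nu}\pi\Big[A(r)-2rA'(r)+\sum_{j\ge1}(-1)^{j+1}b_j\Big],\qquad b_j=\frac{A((2j+1)r)}{j(j+1)} .$$
Here $A(a)=\int_0^\infty ds/(a+\cosh s)$ is the Laplace transform of $K_0$. It equals $\arccos(a)/\sqrt{1-a^2}$ for $0<a<1$ and $\operatorname{arcosh}(a)/\sqrt{a^2-1}$ for $a>1$.

At $\nu=\frac12$ we have $A(r)-2rA'(r)=\sqrt2\,(2-\pi/4)$. To five decimals,
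$$b_1,\dots,b_7=.36998,\ .09512,\ .03923,\ .02019,\ .01184,\ .00758,\ .00516 .$$
The sequence $b_j$ is a product of positive, decreasing, convex sequences, so it is itself decreasing and convex. The averages of consecutive partial sums therefore fall alternately above and below the sum of the series. The last two available averages place that sum between $.3007$ and $.3020$. Hence $0.1077<C(1/2)<0.1081$.
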